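\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Piv}{Pivot}

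\title{Quantisation Induced Identifiability in Last-Layer Model Stealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logits of a language model reveal its $n\times k$ output matrix up to an invertible transformation, where $n$ is the vocabulary size and $k$ is the hidden width.
Carlini et al.\ (2024) asked whether the quantisation of the weights allows this ambiguity to be removed efficiently.
Known polynomial-time methods for dense discrete factors need on the order of $k^2$ rows.
We answer the question affirmatively for floating-point formats, given exact logits.
If the weights are independent, have regular densities, and are rounded to $t$ significant bits with a logarithmic exponent range, then a vocabulary of size $\tilde O(2^tk)$ suffices to recover them exactly in polynomial time, up to the order, signs and power-of-two scales of the columns.
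Our analysis uses the decomposition strategy of Mu (2026), which reduces a tri-factorisation to two sparse coding problems, together with the observation that a dense floating-point matrix is approximately sparse in the $2$-adic absolute value.
The second of the two problems gives a further guarantee: if the hidden states are floating-point vectors with regular one- and two-dimensional marginals, then polynomially many prompts reveal every output matrix of full column rank, whatever its format.
In contrast, we show that recovering $O(\log k)$-bit integer weights from the stolen matrix alone is at least as hard as a lattice isomorphism problem.
\end{abstract}

\section{Introduction}

A language model ends with a linear layer that maps a hidden state in $\mathbb{R}^k$ to one logit for each of its $n$ tokens.
Since $n$ is much larger than $k$, the logits of many prompts form a low-rank matrix $\R$, whose column space is that of the output matrix $\W$.
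This structure has been used to extract information from deployed models \citep{Car24,Fin24}.
In particular, \citet{Car24} recover a product $\W\D$ in which $\D$ is an unknown invertible matrix.

The factor $\D$ separates such an attack from a copy of the stored weights.
For real-valued weights it cannot be removed.
Stored weights, however, are quantised, and a generic $\D$ destroys this property.
Under the heading ``Breaking symmetry with quantized weights'', \citet[Section 9]{Car24} ask whether quantisation can be used to recover $\W$ itself.
They note that this constrained problem is intractable in the worst case and resembles problems used in cryptography, and they leave open whether typical instances are easier.

The main obstacle is the shape of $\W$.
Polynomial-time methods that recover a dense discrete matrix from its column space rely on fourth moments or on linearisation, and need on the order of $k^2$ rows (see Section~\ref{sec:related}).
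A vocabulary is far smaller than $k^2$, and an attacker cannot enlarge it by making more queries.
Nearly linearly many rows are known to suffice for sparse matrices, but a quantised output matrix is dense.

To overcome this obstacle, we build on \citet{Mu26}, who analyses a tri-factorisation by splitting it into two auxiliary two-factor problems.
In each of them, one outer factor is identified through its sparsity, while the other two factors are absorbed into an unknown dictionary.
We apply this strategy to the logit matrix, with a different measure of size.
The last bit of a floating-point number close to zero lies unusually far to the right of the binary point, so such a number is unusually large in the $2$-adic absolute value.
Each row of a floating-point matrix is therefore $2$-adically dominated by a few entries.
This leads to the following contributions:
\begin{itemize}
\item An identifiability result (Theorem~\ref{thm:ident}). For a $b$-bit floating-point format and $n\geq Cbk$, the only representable vectors in the column space of a random $\W$ are trivial rescalings of its columns.
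\item A polynomial-time algorithm that recovers $\W$ from $\W\D$ with $n=\tilde O(2^tk)$ rows, where $t$ is the number of significant bits (Theorem~\ref{thm:main}). The dependence on $k$ is optimal up to logarithmic factors.
\item A polynomial-time algorithm that uses the rounding of the hidden states instead (Theorem~\ref{thm:state}). It applies to every $\W$ of full column rank, including $4$-bit and $8$-bit integer matrices, and to every $n\geq k$.
\item A reduction from lattice isomorphism to the recovery of integer weights from the stolen matrix alone (Theorem~\ref{thm:hard}). It indicates that the floating-point structure is essential to our algorithms.
\end{itemize}
Our guarantees are asymptotic and assume exact logits.
We report no experiments and make no claim about deployed systems, which usually round their logits.

\section{Background and Related Work}
\label{sec:related}

\subsection{Model Stealing from Logits}

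\citet{Car24} recover the output matrix up to an invertible transformation, and show that the final normalisation layer reduces the ambiguity to an orthogonal one.
\citet{Khi26} gives a geometric account of this attack.
Later work recovers low-rank adapters when the base model is known \citep{Che26}, and extracts small transformers up to their function-preserving symmetries \citep{Pyt26}.
We are not aware of an earlier guarantee for removing the symmetry of the output layer by means of quantisation.

\subsection{Recovering a Factor from Its Column Space}

\subsubsection{Sparse Factors}
A random $n\times k$ matrix with $O(\sqrt k)$ nonzero entries per row can be recovered from its column space by linear programming \citep{Spi12}, and $n=O(k\log k)$ suffices \citep{Ada16}.
In non-negative factorisation, rows with a single nonzero entry, known as anchors, play a similar role \citep{Aro12}.
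\citet{Mu26} extends sparsity-induced identifiability to tri-factorisation.
We use the decomposition from that work, but none of its theorems, which concern sparsity over the reals.

\subsubsection{Dense Discrete Factors}
A matrix with independent non-Gaussian entries can be recovered by independent component analysis, as in the attack of \citet{Ngu06}.
\citet{Aud25} show that efficient estimation in this model is possible with about $k^2$ rows, and that low-degree polynomial methods need about that many.
For binary matrices, the algebraic methods of \citet{Kue19} and \citet{Cor20} also need $\Omega(k^2)$ rows.
The method of \citet{Ngu99} uses $O(k)$ rows, but its lattice reduction step takes exponential time according to the analysis of \citet{Cor20}.
Lattice reduction does find one discrete vector planted among continuous Gaussian vectors from linearly many rows \citep{Zad22,Dia22}.
Those results do not cover the case in which every column is discrete.

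\subsubsection{Tools Taken from Earlier Work}
Greedy pivoting maximises a non-Archimedean determinant exactly, which is a basic fact about valuated matroids \citep{Dre90}.
We correct sparse errors by $l_1$ minimisation as in \citet{Can05}, and use rational reconstruction as in \citet{Wan82}.
\citet{Mir12} showed that the uneven spacing of floating-point numbers leaks information in differential privacy.
Our contribution is to treat this uneven spacing as a form of sparsity, and to prove that it suffices for recovery.

\section{Problem Description}

\subsection{Notations}

For a matrix $\A=[a_{ij}]$, we write $\A^{(i)}$ for a row, $\A_j$ for a column, $\A^{(I)}$ for the rows indexed by a set $I$, and $\col(\A)$ for the column space.
We let $[k]=\{1,\dots,k\}$.
A rational number is \emph{dyadic} if its denominator is a power of two.
For $x=2^au/v$ with odd integers $u,v$, the $2$-adic absolute value is $\omega(x)=2^{-a}$, and $\omega(0)=0$.
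We call $\omega(x)$ the \emph{size} of $x$, and keep $|x|$ for the usual absolute value.
It satisfies
\begin{equation}
\label{eq:ultra}
\omega(xy)=\omega(x)\omega(y),\qquad \omega(x+y)\leq\max(\omega(x),\omega(y)),
\end{equation}
with equality in the second relation when $\omega(x)\neq\omega(y)$.
A nonzero integer $u$ has $1/|u|\leq\omega(u)\leq1$.
Running times count bit operations.

\subsection{Logit Tri-Factorisation and Floating-Point Quantisation}

Collecting the logits of $m$ prompts as columns gives
\begin{equation}
\R=\W\Sm\Hm^\top\in\Q^{n\times m}.
\end{equation}
Here $\W\in\Q^{n\times k}$ holds the stored weights, the rows of $\Hm\in\Q^{m\times k}$ are the hidden states, and $\Sm\in\Q^{k\times k}$ is invertible.
The matrix $\Sm$ accounts for normalisation gains and for scale factors shared by a column of $\W$.
Only $\R$ is observed.

A floating-point format with $t\geq2$ significant bits and exponent range $E\geq t$ is the set
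\begin{equation}
\F=\left\{u2^e : u,e\in\mathbb{Z},\ |u|<2^t,\ -E\leq e\leq E\right\}.
\end{equation}
For example, $t=3$ in the $8$-bit format E5M2 and $t=8$ in bfloat16.
We write $\fl(x)$ for a nearest element of $\F$, applied entrywise to vectors.
For nonzero dyadic $w$, the product $|w|\,\omega(w)$ is the odd part of its numerator. Hence
\begin{equation}
\label{eq:odd}
|w|\,\omega(w)<2^t\quad\text{for all }w\in\F.
\end{equation}

\paragraph{Recovery Ambiguity:}
Let $\mathcal P$ be the group of $k\times k$ matrices with exactly one nonzero entry in each row and column, each of the form $\pm2^e$.
Away from the ends of the exponent range, $\W\Pm$ with $\Pm\in\mathcal P$ is again a floating-point matrix with the same column space.
Our goal is therefore to compute $\W\Pm$ for some $\Pm\in\mathcal P$.
This reveals every significand bit of $\W$.

\section{A Decomposition Strategy for Quantisation Analysis}

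\subsection{Generative Models}

We consider two models, one for each outer factor.
Each recovery result uses only one of them.
In both, $K\geq2$ is a known power of two, which may grow with the dimensions.

\begin{assumption}[Floating-Point Weights]
\label{as:W}
The weights are $w_{ij}=\fl(x_{ij})$ for independent random variables $x_{ij}\in[-K,K]$.
Each $x_{ij}$ has a density that is at most $K$ everywhere and at least $1/K$ on $[-1,1]$.
\end{assumption}

\begin{assumption}[Floating-Point Hidden States]
\label{as:H}
The hidden states are $\Hm^{(i)}=\fl(\bm x_i)$ for independent random vectors $\bm x_i\in[-K,K]^k$.
Each coordinate of $\bm x_i$ has a density that is at most $K$ everywhere and at least $1/K$ on $[-1/K,1/K]$.
Each pair of coordinates has a joint density that is at most $K$.
\end{assumption}

\paragraph{Remarks:}
Assumption~\ref{as:W} requires neither identical distributions nor zero means.
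It covers the smoothed model, in which standard Gaussian noise is added to an arbitrary matrix with entries of magnitude $O(1)$.
Indeed, with $K=O(\sqrt{\log n})$ all entries lie in $[-K,K]$ with probability at least $1-1/n$, and conditioning on this event preserves independence.
Assumption~\ref{as:H} allows dependent coordinates.
For instance, the uniform distribution on the sphere of radius $\sqrt k$, with $k\geq4$, satisfies it with $K=O(\sqrt k)$.

\subsection{Auxiliary Problem Construction}

Suppose that $\W$ and $\Hm$ have rank $k$.
Let $\Y_W$ consist of $k$ independent columns of $\R$, and let $\Y_H$ consist of $k$ independent columns of $\R^\top$.
Then
\begin{equation}
\label{eq:aux}
\Y_W=\W\D_W,\qquad \Y_H=\Hm\D_H,
\end{equation}
for unknown invertible dictionaries $\D_W,\D_H\in\Q^{k\times k}$.
These are the two auxiliary problems of \citet{Mu26}, with rational bases in place of singular vectors.
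Solving the first gives $\W$, and is the question of \citet{Car24}.
Solving the second gives $\Hm$, and then $\W\Sm$ by linear algebra.

\section{Algorithmic Framework}

Both algorithms start from a coarse dictionary, given by $k$ rows whose determinant has the largest size in a block $\cB$ of rows.
The choice is unaffected by the unknown dictionary, which multiplies all determinants by the same number.
Algorithm~\ref{alg:pivot} finds these rows and expresses every row in terms of them.

\begin{algorithm}[ht]
\caption{$2$-adic Dictionary Approximation $\Piv(\Y,\cB)$}
\label{alg:pivot}
\begin{algorithmic}[1]
\State \textbf{Input}: Rational matrix $\Y$ with $k$ columns; row set $\cB$ with $\mathrm{rank}(\Y^{(\cB)})=k$.
\State Set $\Z=\Y$.
\For{$j=1,\dots,k$}
\State Choose a pivot row $i\in\cB$ that maximises $\omega(z_{ij})$, and set $\Z_j\leftarrow\Z_j/z_{ij}$.
\State Set $\Z_l\leftarrow\Z_l-z_{il}\Z_j$ for every $l\neq j$.
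\EndFor
\State Return $\Z$.
\end{algorithmic}
\end{algorithm}

\subsection{Recovery from the Weights}

A suitable multiple of a column of $\Z$ will be $2$-adically close to a column of $\W$ in most entries.
The following operation turns this closeness into equality.

\begin{definition}[Dyadic Reduction]
\label{def:red}
For $x\in\Q$, let $\red(x)$ be the dyadic number $y\in(-2K,2K]$ with $\omega(x-y)\leq1/(4K)$.
\end{definition}

\noindent
To compute $y$, write $x=u/(2^av)$ with $v$ odd and $a\geq0$, and take $2^ay\equiv uv^{-1}$ modulo $2^a\cdot4K$.
It is unique, because two solutions differ by an integer multiple of $4K$.
Algorithm~\ref{alg:W} applies this reduction and then corrects the remaining errors.
Its parameters are
\begin{equation}
\label{eq:par}
\Lambda=\lceil\log_2n\rceil,\qquad N=2^{34}K^9\Lambda^42^tk.
\end{equation}

\begin{algorithm}[ht]
\caption{Weight-Side Recovery}
\label{alg:W}
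\begin{algorithmic}[1]
\State \textbf{Input}: Auxiliary observation $\Y_W$; format $\F$; parameter $K$.
\State Fix $2\Lambda$ disjoint blocks of $N$ rows each, and let $\cT$ be the set of remaining rows.
\For{each block $\cB$ on which $\Y_W$ has rank $k$}
\State Compute $\Z=\Piv(\Y_W,\cB)$.
\For{each $c\in[k]$ and each $d\in\F$}
\State Set $\tilde y_i=\red(dz_{ic})$ for $i\in\cT$.
\State Find $\bm y\in\col(\Y_W)$ that minimises $\sum_{i\in\cT}|y_i-\tilde y_i|$. \label{step:lp}
\State Keep $\bm y$ if it is nonzero, lies in $\F^n$, and is not a multiple of a vector already kept.
\EndFor
\EndFor
\State Return the matrix $\hat\W$ whose columns are the kept vectors.
\end{algorithmic}
\end{algorithm}

\paragraph{Worked Illustration:}
Let $t=k=K=2$, and suppose that the pivot rows of $\W$ are $(3/256,\,1/2)$ and $(3/4,\,1/256)$.
A further row $(3/2,\,-1/2)$ then has $z_{i1}=-8320/8191$.
With $d=3/256$ we obtain $dz_{i1}=-195/16382$.
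As a real number, this is far from the weight $3/2$.
Their difference, however, is $-2^5\cdot387/8191$, which has size $1/32$. Hence $\red(dz_{i1})=3/2$.

\subsection{Recovery from the Hidden States}

In the second auxiliary problem, the attacker chooses the number of rows.
The coarse dictionary can then be made so accurate that no error correction is needed.
Write $\lceil x\rceil_2$ for the least power of two that is at least $x$.
For a confidence parameter $0<\delta<1/6$, Algorithm~\ref{alg:H} uses
\begin{equation}
\label{eq:par2}
\begin{gathered}
\lambda=\lceil\ln(k/\delta)\rceil,\qquad \rho=\left\lceil 8K^2k^2\lambda/\delta\right\rceil_2,\qquad N_\gamma=2K\lambda\rho\gamma,\\
\Omega=2^t\left\lceil 2KkN_2/\delta\right\rceil_2,\qquad B=K\Omega,\qquad m=N_2+N_{4B^3}.
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{State-Side Recovery}
\label{alg:H}
\begin{algorithmic}[1]
\State \textbf{Input}: Logits $\R$ of $m$ prompts; parameters in Eq.~(\ref{eq:par2}).
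\State Let $\cT$ index the first $N_2$ prompts and $\cB$ the others. Compute $\Z=\Piv(\Y_H,\cB)$.
\For{each $c\in[k]$}
\State Choose $i_0\in\cT$ that maximises $\omega(z_{i_0c})$.
\State For $i\in\cT$, find $f_i=u/v$ with integers $|u|,|v|\leq B$ and $\omega(f_i-z_{ic}/z_{i_0c})\leq1/(4B^2)$. \label{step:rat}
\State Find the vector in $\col(\Y_H)$ whose entries on $\cT$ are the $f_i$.
\State Rescale it to have coprime integer entries, and store it as $\hat\Hm_c$.
\EndFor
\State Return $\hat\W=\R\hat\Hm(\hat\Hm^\top\hat\Hm)^{-1}$.
\end{algorithmic}
\end{algorithm}

\section{Properties of Problem Matrices}

This section collects the properties on which the recovery guarantees rest.
They are proved in Appendix~\ref{app:prop}.

\subsection{Coefficient Matrices: $\W$ and $\Hm$}

The first lemma makes $2$-adic sparsity precise.
An entry exceeds the typical size $2^t$ by a factor $2^a$ with probability of order $2^{-a}$.

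\begin{lemma}[Size Distribution]
\label{lem:size}
Let $x$ be a real random variable, let $w=\fl(x)$, and let $a\geq0$ be an integer.
\begin{enumerate}
\item[(i)] If $\omega(w)\geq2^{a+t}$, then $|x|<2^{-a}$.
\item[(ii)] If $a+t\leq E$ and $x$ has density at least $1/K$ on $[-2^{-a},2^{-a}]$, then $P(\omega(w)\geq2^{a+t})\geq2^{-a}/(2K)$.
\item[(iii)] If $x$ has density at most $K$, then $P(\omega(w)\geq2^{a+t})\leq2K2^{-a}$, and $\Ex\min(\omega(w),2^{b+t})\leq3Kb2^t$ for every integer $b\geq1$.
\end{enumerate}
\end{lemma}

\subsection{Pivoted Observation Matrix: $\Z$}

Let $\A$ be a rational matrix with $k$ columns, let $\cB$ be a set of its rows, and let $\tau>0$.
An entry is \emph{heavy} if its size is at least $\tau$.

\begin{definition}[Anchored Block]
A row is an anchor for column $j$ if its only heavy entry lies in column $j$.
The block $\cB$ is $\tau$-anchored if it contains an anchor for every column, and the bipartite graph of heavy entries between $\cB$ and $[k]$ has no cycle.
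\end{definition}

\begin{definition}[Path Weight]
\label{def:path}
A path from column $j$ to column $c$ consists of distinct rows $i_1,\dots,i_r\in\cB$ and distinct columns $j_1,\dots,j_r$, where $r\geq1$, $j_1=j$, $j_r\neq c$, and every $a_{i_sj_s}$ is heavy.
With $j_{r+1}=c$, its weight is $\prod_{s=1}^r\left(\omega(a_{i_sj_{s+1}})/\tau\right)$.
We write $\beta_{jc}$ for the largest such weight, and set $\beta_{jc}=0$ if there is no path.
\end{definition}

\begin{lemma}[Dictionary Approximation Error]
\label{lem:path}
Let $\Y=\A\D$ with $\D$ rational and invertible, and suppose that $\cB$ is $\tau$-anchored for $\A$.
Then $\A^{(\cB)}$ has rank $k$.
Moreover, the columns of $\Z=\Piv(\Y,\cB)$ can be ordered so that, for each $c\in[k]$, some nonzero entry $d_c$ of $\A$ satisfies
\begin{equation}
\label{eq:path}
\omega(a_{ic}-d_cz_{ic})\leq\max_{j\in[k]}\omega(a_{ij})\,\beta_{jc}\quad\text{for every row }i.
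\end{equation}
\end{lemma}

For the weight matrix we work with the truncated size $\bar\omega(x)=\min(\omega(x),2^{4\Lambda+t})$.
Let $\bar\beta_{jc}$ be defined like $\beta_{jc}$, with $\bar\omega$ in place of $\omega$ in the path weights.
We use the threshold $\tau=2^{a+t}$, where $a$ is the integer with $N/(16K\Lambda)<2^a\leq N/(8K\Lambda)$.

\begin{lemma}[Good Blocks, $\W$]
\label{lem:block}
Suppose Assumption~\ref{as:W} holds, $n\geq N$ and $E\geq t+\Lambda$.
Fix a block of $N$ rows of $\W$ and a column $c$.
With probability at least $1/2$, the block is $\tau$-anchored and
\begin{equation}
\label{eq:good}
\sum_{j=1}^k\bar\beta_{jc}\leq8q,\qquad\text{where }q=\frac{6144K^4\Lambda^3k}{N}.
\end{equation}
\end{lemma}

\section{Main Results}

\subsection{Identifiability from the Column Space}

We first confirm that quantisation determines the factorisation.

\begin{theorem}[Quantisation Induced Identifiability]
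\label{thm:ident}
Suppose Assumption~\ref{as:W} holds and $n\geq64K^2k\ln|\F|$.
With probability at least $1-2e^{-n/(64K^2)}$, the matrix $\W$ has rank $k$, and every nonzero vector in $\col(\W)\cap\F^n$ equals $\pm2^e\W_j$ for some $j\in[k]$ and $e\in\mathbb{Z}$.
\end{theorem}

\paragraph{Proof Sketch:}
In each row, any other combination of the columns is unrepresentable with probability at least $1/(16K^2)$.
A union bound over $|\F|^k$ combinations concludes the argument.
The complete proof is in Appendix~\ref{app:ident}.

\subsection{Efficient Recovery with a Nearly Linear Vocabulary}

\begin{theorem}[Weight-Side Recovery Guarantee]
\label{thm:main}
Suppose Assumption~\ref{as:W} holds, and
\begin{equation}
\label{eq:cond}
n\geq2^{36}K^9\Lambda^5\,2^tk,\qquad t+\Lambda\leq E\leq n.
\end{equation}
With probability at least $1-1/n$ over $\W$, the following holds for every invertible $\D\in\Q^{k\times k}$.
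On input $\W\D$, Algorithm~\ref{alg:W} returns $\W\Pm$ for some $\Pm\in\mathcal P$.
The algorithm is deterministic and runs in time polynomial in the length of its input.
\end{theorem}

\paragraph{Proof Sketch:}
By Lemma~\ref{lem:block}, every column has a good block with high probability.
For that block and the correct $d$, Lemma~\ref{lem:path} shows that dyadic reduction returns the column exactly outside a small set of rows.
The linear program corrects these rows, and Theorem~\ref{thm:ident} excludes false outputs.
The complete proof is in Appendix~\ref{app:main}.

\paragraph{Remarks:}
Nothing is assumed about the rest of the network except that $\Hm$ has rank $k$, so $k$ prompts with independent hidden states suffice.
In the smoothed Gaussian model, the first condition in Eq.~(\ref{eq:cond}) holds once $n\geq C2^tk\log^{10}n$.
For $n=k$ the column space carries no information, so the dependence on $k$ is optimal up to logarithmic factors.
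The second condition can be met with $\log_2\log_2n+O(1)$ exponent bits.
It is not met by formats with a very narrow range, such as $4$-bit floats.
We have not optimised the constants, and as stated they exceed the vocabulary sizes in current use.

\subsection{Recovery of Arbitrary Weights}

\begin{theorem}[State-Side Recovery Guarantee]
\label{thm:state}
Let $m$ be given by Eq.~(\ref{eq:par2}), so that $m\leq(2^tKk/\delta)^{C}$ for a universal constant $C$.
Suppose Assumption~\ref{as:H} holds and $E\geq t+\log_2m$.
With probability at least $1-6\delta$ over $\Hm$, the following holds for every $\W\in\Q^{n\times k}$ of rank $k$ and every invertible $\Sm\in\Q^{k\times k}$.
Algorithm~\ref{alg:H} returns $\W\Sm\Pm$ for some $\Pm\in\mathcal P$, in time polynomial in the length of its input.
\end{theorem}

\paragraph{Proof Sketch:}
Among polynomially many hidden states, the bound on pairwise densities makes every heavy entry far larger than the rest of its row.
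Lemma~\ref{lem:path} then gives enough precision to reconstruct ratios of entries exactly.
The complete proof is in Appendix~\ref{app:state}.

\paragraph{Remarks:}
The product $\W\Sm$ is the matrix that acts on the rounded hidden state.
When $\Sm$ is diagonal, it equals $\W$ up to column scales.
The theorem thus covers integer weights of any width when they are combined with floating-point activations.
It uses more prompts than Theorem~\ref{thm:main}, but needs no randomness in $\W$ and only $n\geq k$ tokens.

\subsection{Hardness for Integer Formats}

The last result concerns an attacker who holds only the stolen matrix, when the weights lie on a uniform grid.
We grant this attacker the Gram matrix $\W\W^\top$, which determines $\W$ up to an orthogonal transformation.
Let $\mathrm{LIP}_c$ be the following problem: given $\U^\top\U$, where $\U\in\mathbb{Z}^{k\times k}$ has determinant $\pm1$ and columns of $l_2$-norm at most $k^c$, find $\U$ up to the order and signs of its rows.
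This is the lattice isomorphism problem for $\mathbb{Z}^k$ with a basis of polynomial length.
It has been proposed as a foundation for cryptography \citep{Duc22,Ben23}, and we know of no polynomial-time algorithm for it.

\begin{theorem}[Integer Weights and Lattice Isomorphism]
\label{thm:hard}
Fix $c\geq1$, and let $n\geq k$ and $\sigma\geq100nk^{c+1}$ be integer polynomials in $k$.
Let $\W$ consist of independent $\mathcal N(0,\sigma^2)$ variables rounded to the nearest integer.
Suppose that a polynomial-time algorithm, given $\W\W^\top$, returns $\W$ up to the order and nonzero scaling of its columns with probability at least $2/3$.
Then a randomised polynomial-time algorithm solves every instance of $\mathrm{LIP}_c$ with probability at least $1/2$, for all large $k$.
\end{theorem}

\paragraph{Proof Sketch:}
Discrete Gaussian sampling turns $\U^\top\U$ into the Gram matrix of a random integer matrix, a standard step in lattice reductions \citep{Duc22}.
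The complete proof is in Appendix~\ref{app:hard}.

\paragraph{Remarks:}
The weights in Theorem~\ref{thm:hard} occupy $O(\log k)$ bits, and the vocabulary may be any polynomial in $k$.
Theorems~\ref{thm:main} and~\ref{thm:hard} therefore separate two ways of storing Gaussian weights, provided that $\mathrm{LIP}_c$ is hard.

\section{Conclusion and Future Works}

We have shown that floating-point quantisation removes the symmetry left by last-layer model stealing, and that the removal takes polynomial time when the logits are exact.
Rounding to a fixed number of significant bits makes a dense matrix approximately sparse in the $2$-adic sense.
Once the logit matrix is split into two auxiliary problems, this sparsity in either outer factor is enough.

Three questions remain.
First, our algorithms read the lowest bits of the logits, and we do not know whether a nearly linear vocabulary suffices when these bits are rounded away.
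Second, the factor $2^t$ in Theorem~\ref{thm:main} may not be necessary.
Third, our reduction does not cover integer weights with a constant number of bits, whose recovery from the stolen matrix alone remains open for $n\ll k^2$.

\appendix

\section{Used Existing Results}

Besides the inequalities of Markov, H\"older and Chernoff, we use the following results.

\begin{lemma}[Symmetrisation and Contraction; {\citealp[Lemma 6.3 and Theorem 4.12]{Led91}}]
\label{lem:LT}
Let $\epsilon_i$ be independent uniform signs.
For independent integrable random functions $f_i$ that are independent of the signs,
\[
\Ex\sup_{\bm v}\Big|\sum_i\big(f_i(\bm v)-\Ex f_i(\bm v)\big)\Big|\leq2\,\Ex\sup_{\bm v}\Big|\sum_i\epsilon_if_i(\bm v)\Big|.
\]
For a bounded set $V$ of real vectors and $1$-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$,
\[
\Ex\sup_{\bm u\in V}\Big|\sum_i\epsilon_i\varphi_i(u_i)\Big|\leq2\,\Ex\sup_{\bm u\in V}\Big|\sum_i\epsilon_iu_i\Big|.
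\]
\end{lemma}

\begin{lemma}[Bounded Differences; \citealp{McD89}]
\label{lem:McD}
Let $\Delta$ be a function of $L$ independent random variables that changes by at most $g$ when one of them is changed.
Then $P(\Delta\geq\Ex\Delta+u)\leq e^{-2u^2/(Lg^2)}$ for $u>0$.
\end{lemma}

\begin{theorem}[Discrete Gaussian Sampling; {\citealp[Theorem 4.1]{Gen08}}]
\label{thm:GPV}
Let $\U\in\mathbb{Z}^{k\times k}$ be invertible and let $\sigma\geq\max_j\|\U_j\|_2\log k$.
A randomised polynomial-time algorithm, given $\U^\top\U$ and $\sigma$, outputs $\bm z\in\mathbb{Z}^k$ whose law is within total variation distance negligible in $k$ of the law proportional to $\exp(-\|\U\bm z\|_2^2/(2\sigma^2))$.
\end{theorem}

\noindent
The sampler accesses the basis only through its Gram--Schmidt data, which $\U^\top\U$ determines.
See \citet{Duc22} for this formulation.

\section{Proofs of Key Matrix Properties}
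\label{app:prop}

\subsection{Proof of Lemma~\ref{lem:size}}

\begin{proof}
(i) Every element of $\F$ has size at most $2^E$, so the hypothesis forces $a+t\leq E$ and hence $2^{-a}\in\F$.
Eq.~(\ref{eq:odd}) gives $|w|<2^{-a}$.
Since rounding is monotone, $|x|<2^{-a}$.

(ii) The elements of $\F$ in $[2^{-a-1},2^{-a}]$ are the numbers $u2^{-a-t}$ with $2^{t-1}\leq u\leq2^t$.
Of these, $2^{t-2}$ have odd $u$, and thus size $2^{a+t}$.
Each is the rounding of a subinterval of length $2^{-a-t}$.
Counting both signs, these subintervals have total length $2^{-a-1}$.

(iii) The first bound follows from (i).
Nonzero sizes are powers of two, so
\[
\Ex\min(\omega(w),2^{b+t})\leq2^t+\sum_{a=1}^b2^{a+t}\cdot2K2^{-a}\leq3Kb2^t.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:path}}

\subsubsection{A Supporting Lemma}

\begin{lemma}[Pivot Maximality]
\label{lem:max}
Let $\Y=\A\D$ with $\mathrm{rank}(\Y^{(\cB)})=k$, and let $I$ be the ordered set of pivot rows in Algorithm~\ref{alg:pivot}.
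Then $\Z=\A(\A^{(I)})^{-1}$, and $\omega(\det\A^{(J)})\leq\omega(\det\A^{(I)})$ for every set $J$ of $k$ rows in $\cB$.
\end{lemma}

\begin{proof}
The algorithm applies invertible column operations and ends with $\Z^{(I)}$ equal to the identity.
This gives the formula for $\Z$.
After step $j$, the entries of $\Z_j$ in $\cB$ have size at most $1$.
Each later step subtracts from $\Z_j$ a column with the same property, multiplied by an entry of $\Z_j$ in $\cB$.
By Eq.~(\ref{eq:ultra}), the property is preserved.
Hence $\omega(\det\A^{(J)})/\omega(\det\A^{(I)})=\omega(\det\Z^{(J)})\leq1$.
\end{proof}

\subsubsection{Main Proof}

\begin{proof}
Give an injection $\pi:[k]\to\cB$ the value $\prod_j\omega(a_{\pi(j)j})$, and let $\Phi$ be the largest value.
The anchors show that $\Phi>0$.

An optimal injection uses only heavy entries.
Otherwise, reassign every column whose entry is not heavy to one of its anchors.
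These anchors are distinct, and none of them is used by a column that keeps its heavy entry.
The result is an injection of larger value, which is a contradiction.

Two different optimal injections cannot have the same image, since their union would contain a cycle of heavy entries.
If $J$ is the image of an optimal injection, the expansion of $\det\A^{(J)}$ therefore has a unique term of largest size.
Thus $\omega(\det\A^{(J)})=\Phi$, and $\A^{(\cB)}$ has rank $k$.
By Lemma~\ref{lem:max}, $\omega(\det\A^{(I)})\geq\Phi$, while every term of this determinant has size at most $\Phi$.
So equality holds, and $I$ is the image of an optimal injection $\pi$.

Let $\M=[m_{jl}]$ have $j$-th row $\A^{(\pi(j))}$, and order the columns of $\Z$ so that $\Z=\A\M^{-1}$.
The diagonal entries $d_j=m_{jj}$ are heavy, and $\omega(\det\M)=\prod_j\omega(d_j)$.
Up to sign, $(\M^{-1})_{jl}\det\M$ is the minor of $\M$ without row $l$ and column $j$.
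Each term of this minor is the product of the entries $m_{j_1j_2},\dots,m_{j_{r-1}j_r}$, for distinct indices $j=j_1,\dots,j_r=l$, and of the entries selected by a permutation of the other indices.
By the optimality of $\pi$, the second product has size at most the product of $\omega(d_h)$ over those other indices $h$.
Therefore
\begin{equation}
\label{eq:inv}
\omega\left((\M^{-1})_{jl}\right)\leq\max_{j=j_1,\dots,j_r=l}\ \frac{\prod_{s<r}\omega(m_{j_sj_{s+1}})}{\prod_{s\leq r}\omega(d_{j_s})}.
\end{equation}
For $l\neq c$, the columns $j_s$ and the rows $\pi(j_s)$ form a path from $j$ to $c$.
As $\omega(d_{j_s})\geq\tau$, Eq.~(\ref{eq:inv}) gives $\omega((\M^{-1})_{jl}\,m_{lc})\leq\beta_{jc}$.
Finally, $\A=\Z\M$ yields
\[
a_{ic}-d_cz_{ic}=\sum_{l\neq c}z_{il}m_{lc}=\sum_{j=1}^k\sum_{l\neq c}a_{ij}(\M^{-1})_{jl}\,m_{lc},
\]
and Eq.~(\ref{eq:ultra}) gives Eq.~(\ref{eq:path}).
\end{proof}

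\subsection{Proof of Lemma~\ref{lem:block}}

\begin{proof}
We have $a\geq0$ and $a+t\leq\Lambda+t\leq E$.
By Lemma~\ref{lem:size}, each entry is heavy with probability between $4\Lambda/N$ and $p=32K^2\Lambda/N$, and
\begin{equation}
\label{eq:mu}
\Ex\,\bar\omega(w_{ij})\leq\mu=12K\Lambda2^t.
\end{equation}
Since $kp\leq1/2$, each row is an anchor for a given column with probability at least $2\Lambda/N$.
Some column lacks an anchor with probability at most $ke^{-2\Lambda}\leq1/8$.
Since $Nkp^2\leq2^{-24}$, the expected number of cycles of heavy entries is at most $\sum_{r\geq2}(Nkp^2)^r\leq1/8$.
The block is thus $\tau$-anchored with probability at least $3/4$.

Next, $\sum_j\bar\beta_{jc}$ is at most the sum of
\[
\prod_{s=1}^r\frac{\mathbf 1[\omega(w_{i_sj_s})\geq\tau]\ \bar\omega(w_{i_sj_{s+1}})}{\tau}
\]
over all $r\geq1$, all distinct rows $i_1,\dots,i_r$ of the block, and all distinct columns $j_1,\dots,j_r$ with $j_r\neq c=j_{r+1}$.
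The rows are distinct and $j_s\neq j_{s+1}$, so each product involves $2r$ different entries.
By independence, its expectation is at most $(p\mu/\tau)^r$.
There are at most $(Nk)^r$ products of length $r$, and
\[
\frac{Nkp\mu}{\tau}\leq k\cdot32K^2\Lambda\cdot12K\Lambda2^t\cdot\frac{16K\Lambda}{2^tN}=q\leq\frac12.
\]
Hence $\Ex\sum_j\bar\beta_{jc}\leq2q$.
By Markov's inequality, Eq.~(\ref{eq:good}) fails with probability at most $1/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ident}}
\label{app:ident}

Under Assumption~\ref{as:W}, each entry satisfies
\begin{equation}
\label{eq:half}
P(w_{ij}\geq1/2)\geq\frac1{2K},\qquad P(w_{ij}\leq-1/2)\geq\frac1{2K}.
\end{equation}
Call $\bm v\in\Q^k$ \emph{trivial} if it is zero, or if it has a single nonzero entry and that entry is $\pm2^e$.

\subsection{A Supporting Lemma}

\begin{lemma}[Unrepresentable Combinations]
\label{lem:comb}
Suppose Assumption~\ref{as:W} holds, and let $\bm w$ be a row of $\W$.
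If $\bm v\in\Q^k$ is not trivial, then $P(\langle\bm w,\bm v\rangle\notin\F)\geq1/(16K^2)$.
\end{lemma}

\begin{proof}
Split $G=\{u2^{-t}:2^{t-1}\leq u<2^t\}\subset[1/2,1)$ into $2^{t-2}$ pairs of consecutive elements, and split $-G$ likewise.
An entry $w_j$ takes each value in $G\cup(-G)$ with probability at least $2^{-t-1}/K$.
A set that meets every pair of $G$, or every pair of $-G$, thus has probability at least $1/(8K)$.
When the other entries are fixed, the values of $\langle\bm w,\bm v\rangle$ at the two elements of a pair differ by $v_j2^{-t}$.

Suppose that some $v_j$ is not dyadic.
Then at least one of these two values is not dyadic, and the claim follows.

Otherwise, choose $j$ with the largest size $\omega(v_j)=2^{-a}$.
All entries of $\bm v$ are then integer multiples of $2^a$, and $v_j$ is an odd multiple.
Since $\bm v$ is not trivial, either $|v_j|\geq3\cdot2^a$, or $|v_l|\geq2^a$ for some $l\neq j$.
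Let $r=\sum_{h\neq j}v_hw_h$.
We claim that
\begin{equation}
\label{eq:big}
|r|+|v_j|/2\geq2^a
\end{equation}
with probability at least $1/(2K)$.
In the first case this always holds.
In the second case it holds when $|w_l|\geq1/2$ and $v_lw_l$ has the sign of the sum of the other terms of $r$, so Eq.~(\ref{eq:half}) applies.

Fix the entries other than $w_j$ so that Eq.~(\ref{eq:big}) holds.
Choose the one of $G$ and $-G$ on which $v_jw_j$ has the sign of $r$.
On this set, $|\langle\bm w,\bm v\rangle|\geq2^a$.
The two values at a pair differ by a number of size $2^{t-a}$, so one of them has size at least $2^{t-a}$.
By Eq.~(\ref{eq:odd}), that value is not in $\F$.
Multiplying the two probabilities gives $1/(16K^2)$.
\end{proof}

\subsection{Main Proof}

\begin{proof}
By Eq.~(\ref{eq:half}), an entry avoids any given value with probability at least $1/(2K)$.
Hence each row lies outside a given proper subspace with at least this probability.
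Since $\lfloor n/2\rfloor/(2K)\geq n/(6K)\geq2k$, Chernoff's inequality shows that the first $\lfloor n/2\rfloor$ rows have rank $k$, except with probability $e^{-n/(48K)}\leq e^{-n/(64K^2)}$.

Condition on these rows, and choose $k$ independent ones among them.
A vector $\bm v$ with $\W\bm v\in\F^n$ is determined by the entries of $\W\bm v$ in the chosen rows.
It therefore belongs to a fixed set of at most $|\F|^k$ rational vectors.
Apply Lemma~\ref{lem:comb} to each of the remaining rows.
The probability that some nontrivial vector in this set has $\W\bm v\in\F^n$ is at most $|\F|^ke^{-n/(32K^2)}\leq e^{-n/(64K^2)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

By Eq.~(\ref{eq:cond}), $K\leq n\leq2^E$. Thus $K\in\F$ and $|w_{ij}|\leq K$.
Also $n\geq4\Lambda N$, so $|\cT|\geq n/2\geq2^{18}K^6k\Lambda$.

\subsection{A Supporting Lemma}

\begin{lemma}[Sparse Error Correction]
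\label{lem:l1}
Suppose the hypotheses of Theorem~\ref{thm:main} hold.
For $i\in\cT$, let $\xi_i\in\{0,1\}$ be a function of $\W^{(i)}$ with $\Ex\xi_i\leq2^{-12}K^{-3}$.
With probability at least $1-n^{-3}$,
\begin{equation}
\label{eq:null}
\sum_{i\in\cT}(1-2\xi_i)\left|\langle\W^{(i)},\bm v\rangle\right|>0\quad\text{for every nonzero }\bm v\in\mathbb{R}^k.
\end{equation}
\end{lemma}

\begin{proof}
Let $f_i(\bm v)$ be the $i$-th summand.
Fix a unit vector $\bm v$, let $X=\langle\W^{(i)},\bm v\rangle$, and let $s^2$ be the variance of $X$.
By Eq.~(\ref{eq:half}), each entry has variance at least $1/(4K)$, so $s^2\geq1/(4K)$.
By independence,
\[
\Ex(X-\Ex X)^4\leq3s^4+4K^2s^2\leq19K^3s^4.
\]
Hence $\Ex X^4\leq8\left((\Ex X)^4+19K^3s^4\right)\leq152K^3(\Ex X^2)^2$.
H\"older's inequality now gives
\[
\Ex|X|\geq\frac{(\Ex X^2)^{3/2}}{(\Ex X^4)^{1/2}}\geq\frac{(\Ex X^2)^{1/2}}{13K^{3/2}},\qquad
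\Ex\,\xi_i|X|\leq\frac{(\Ex X^2)^{1/2}}{64K^{3/2}}.
\]
It follows that $\Ex f_i(\bm v)\geq(\Ex X^2)^{1/2}/(26K^{3/2})\geq1/(52K^2)$.

Let $\Delta=\sup_{\|\bm v\|_2\leq1}\left|\sum_{i\in\cT}(f_i(\bm v)-\Ex f_i(\bm v))\right|$.
After symmetrisation, the factors $1-2\xi_i\in\{\pm1\}$ are absorbed into the random signs.
Lemma~\ref{lem:LT} thus yields
\[
\Ex\Delta\leq4\,\Ex\Big\|\sum_{i\in\cT}\epsilon_i\W^{(i)}\Big\|_2\leq4K\sqrt{k|\cT|}.
\]
Changing one row changes $\Delta$ by at most $2K\sqrt k$.
Apply Lemma~\ref{lem:McD} with $u=K\sqrt{6k|\cT|\Lambda}$.
With probability at least $1-e^{-3\Lambda}\geq1-n^{-3}$,
\[
\Delta\leq7K\sqrt{k|\cT|\Lambda}<\frac{|\cT|}{52K^2},
\]
where the last step uses $|\cT|\geq2^{18}K^6k\Lambda$.
This proves Eq.~(\ref{eq:null}) for unit vectors, and the general case follows by homogeneity.
\end{proof}

\subsection{Main Proof}

\begin{proof}
Call a block \emph{good for $c$} if it satisfies the conclusion of Lemma~\ref{lem:block}.
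We use four events.

First, $\bar\omega(w_{ij})=\omega(w_{ij})$ for every entry.
By Lemma~\ref{lem:size}(iii), this fails with probability at most $2Knk2^{-4\Lambda}\leq n^{-2}$.

Second, every column has a good block.
The $2\Lambda$ blocks are independent, so this fails with probability at most $k2^{-2\Lambda}\leq kn^{-2}$.

For the third event, condition on the rows in the blocks, and suppose that the second event holds.
For a column $c$, take the first block that is good for $c$, and define
\[
\xi_i=\mathbf 1\Big[\sum_j\bar\omega(w_{ij})\bar\beta_{jc}>\frac1{4K}\Big],\qquad i\in\cT.
\]
Under the conditioning, $\xi_i$ depends only on $\W^{(i)}$.
By Markov's inequality and Eqs.~(\ref{eq:good}) and~(\ref{eq:mu}),
\[
\Ex\xi_i\leq32K\mu q\leq\frac{2^{22}K^6\Lambda^42^tk}{N}=2^{-12}K^{-3}.
\]
The third event is that Eq.~(\ref{eq:null}) holds for the indicators of every column.
By Lemma~\ref{lem:l1}, it fails with probability at most $kn^{-3}$.

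Fourth, the conclusion of Theorem~\ref{thm:ident} holds.
That theorem applies because $|\F|\leq2^{t+1}(2E+1)\leq6n^2$, and its failure probability is at most $n^{-2}$ under Eq.~(\ref{eq:cond}).

The four events depend only on $\W$, and hold together with probability at least $1-1/n$.
Assume that they do, and fix $\D$ and $c$.
Consider the first block that is good for $c$.
Lemma~\ref{lem:path} provides a column of $\Z$ and a number $d_c\in\F$, and the algorithm tries this pair.
If $\xi_i=0$, then $\omega(w_{ic}-d_cz_{ic})\leq1/(4K)$.
Since $w_{ic}$ is dyadic and $|w_{ic}|\leq K$, Definition~\ref{def:red} gives $\tilde y_i=w_{ic}$.
For $\bm y=\W_c+\W\bm v$ with $\bm v\neq\bm0$, the triangle inequality then gives
\[
\sum_{i\in\cT}|y_i-\tilde y_i|-\sum_{i\in\cT}|w_{ic}-\tilde y_i|\geq\sum_{i\in\cT}(1-2\xi_i)\left|\langle\W^{(i)},\bm v\rangle\right|>0.
\]
So $\W_c$ is the unique minimiser in Step~\ref{step:lp}, and it is kept unless a multiple of it was kept earlier.
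By the fourth event, every kept vector has the form $\pm2^e\W_j$.
The output therefore contains exactly one such vector for each $j$.

The algorithm performs at most $2\Lambda$ eliminations, in which every entry is a ratio of minors of the input, and solves at most $2\Lambda k|\F|$ linear programs of polynomial bit length.
Since $|\F|\leq6n^2$, its running time is polynomial.
\end{proof}

\section{Proof of Theorem~\ref{thm:state}}
\label{app:state}

\subsection{A Supporting Lemma}

\begin{lemma}[Dominant Anchors, $\Hm$]
\label{lem:dom}
Suppose the hypotheses of Theorem~\ref{thm:state} hold.
Let $\gamma\geq2$ be a power of two with $N_\gamma\leq m$, let $\tau=2^t\rho\gamma$, and fix a block of $N_\gamma$ rows of $\Hm$.
With probability at least $1-2\delta$, the block is $\tau$-anchored and $\beta_{jc}\leq1/\gamma$ for all $j$ and $c$.
\end{lemma}

\begin{proof}
We have $K\leq\rho\gamma\leq m$, so Lemma~\ref{lem:size}(ii) applies with $2^a=\rho\gamma$.
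Each entry is heavy with probability at least $1/(2K\rho\gamma)=\lambda/N_\gamma$.
Some column therefore lacks a heavy entry with probability at most $ke^{-\lambda}\leq\delta$.

By Lemma~\ref{lem:size}(i) and the bound on pairwise densities, the probability that some row has a heavy entry and a second entry of size at least $2^t\rho$ is at most
\[
N_\gamma k^2\cdot K\cdot\frac2{\rho\gamma}\cdot\frac2\rho=\frac{8K^2k^2\lambda}{\rho}\leq\delta.
\]
Outside these two events, every column has an anchor.
No row has two heavy entries, so there is no cycle.
Every factor of a path weight is less than $2^t\rho/\tau=1/\gamma$.
\end{proof}

\subsection{Main Proof}

\begin{proof}
Let $\gamma=4B^3$.
With probability at least $1-6\delta$, the following four statements hold.
\begin{enumerate}
\item[(a)] $\Hm^{(\cT)}$ has rank $k$. This follows from Lemma~\ref{lem:dom} with parameter $2$ and Lemma~\ref{lem:path}, and fails with probability at most $2\delta$.
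\item[(b)] The block $\cB$ satisfies the conclusion of Lemma~\ref{lem:dom} with parameter $\gamma$. This fails with probability at most $2\delta$.
\item[(c)] Every entry of $\Hm^{(\cT)}$ has size at most $\Omega$. By Lemma~\ref{lem:size}(iii), this fails with probability at most $2KkN_22^t/\Omega\leq\delta$.
\item[(d)] Every column of $\Hm$ contains the value $1/K$. Each entry takes this value with probability at least $2^{-t-1}K^{-2}$, and $m\geq2^{t+1}K^2\lambda$. So this fails with probability at most $ke^{-\lambda}\leq\delta$.
\end{enumerate}
By (a), $\Hm$ has rank $k$, so $\Y_H=\Hm\D_H$ with $\D_H$ invertible.
Order the columns of $\Z$ as in Lemma~\ref{lem:path}, and fix $c$.
For $i\in\cT$, let $y_i=\Omega h_{ic}$ and $\tilde y_i=\Omega d_cz_{ic}$.
Since $K\in\F$, we have $|h_{ic}|\leq K$.
By (c), $y_i$ is thus an integer with $|y_i|\leq B$.
By (b), (c) and Eq.~(\ref{eq:path}), $\omega(y_i-\tilde y_i)\leq1/\gamma$.

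A nonzero $y_i$ has size at least $1/B>1/\gamma$, so that $\omega(\tilde y_i)=\omega(y_i)$.
By (a), some $y_i$ is nonzero.
Hence the index $i_0$ chosen by the algorithm satisfies $\omega(\tilde y_{i_0})=\omega(y_{i_0})=\max_i\omega(y_i)\geq1/B$.
It follows that
\[
\omega\left(\frac{z_{ic}}{z_{i_0c}}-\frac{y_i}{y_{i_0}}\right)
=\omega\left(\frac{(\tilde y_i-y_i)y_{i_0}-y_i(\tilde y_{i_0}-y_{i_0})}{\tilde y_{i_0}y_{i_0}}\right)\leq\frac B\gamma=\frac1{4B^2}.
\]
Two different fractions $u/v$ and $u'/v'$ with numerators and denominators bounded by $B$ differ by a number of size at least $\omega(uv'-u'v)\geq1/(2B^2)$.
So Step~\ref{step:rat} has the unique solution $f_i=y_i/y_{i_0}$.
Exhaustive search finds it in polynomial time, because $B\leq m$.

By (a), the vector in $\col(\Hm)$ with these entries on $\cT$ is unique, and it is a multiple of $\Hm_c$.
Let $e$ be the least integer for which $2^e\Hm_c$ is integral.
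This vector has an odd entry and, by (d), an entry that is a power of two.
Its entries are thus coprime, and $\hat\Hm_c=\pm2^e\Hm_c$.
We conclude that $\hat\Hm=\Hm\Pm_0$ with $\Pm_0\in\mathcal P$.
Then $\R=\W\Sm\Pm_0^{-\top}\hat\Hm^\top$, and the algorithm returns $\W\Sm\Pm_0^{-\top}$, where $\Pm_0^{-\top}\in\mathcal P$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

\begin{proof}
Let $\varphi$ be the density of $\mathcal N(0,\sigma^2)$.
Then
\[
\sum_{u\in\mathbb{Z}}\Big|\varphi(u)-\int_{u-1/2}^{u+1/2}\varphi(x)\,dx\Big|\leq\int|\varphi'(x)|\,dx\leq\frac1\sigma.
\]
Normalising the numbers $\varphi(u)$ to sum to one changes them by at most $1/\sigma$ in $l_1$-norm.
The discrete Gaussian on $\mathbb{Z}$ and the rounded Gaussian are therefore within total variation distance $1/\sigma$.

Given $\U^\top\U$, draw $n$ independent vectors by Theorem~\ref{thm:GPV}, and store them as the rows of $\Z$.
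Since $\U$ is a bijection of $\mathbb{Z}^k$, the matrix $\W=\Z\U^\top$ has independent discrete Gaussian entries, up to a negligible error in distribution.
For large $k$, its law is within $nk/\sigma+o(1)\leq0.02$ of the law in the theorem.
Under that law no entry takes a given value with probability above $1/\sigma$, so $\W$ has rank $k$ with probability at least $1-k/\sigma\geq0.99$.

We can compute $\W\W^\top=\Z(\U^\top\U)\Z^\top$ without knowing $\U$, and pass it to the assumed algorithm.
With probability at least $2/3-0.03>1/2$, the matrix $\Z$ has rank $k$ and the output is $\Z\U^\top\Pm$, where $\Pm$ permutes and scales columns.
Solving a linear system gives $\U^\top\Pm$.
Each row of $\U$ has coprime entries because $\det\U=\pm1$.
Rescaling the columns of $\U^\top\Pm$ to coprime integers thus gives $\U$ up to the order and signs of its rows.
\end{proof}

\begin{thebibliography}{99}

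\bibitem[Adamczak(2016)]{Ada16}
R.~Adamczak. A note on the sample complexity of the Er-SpUD algorithm by Spielman, Wang and Wright for exact recovery of sparsely used dictionaries. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Arora et~al.(2012)]{Aro12}
S.~Arora, R.~Ge, R.~Kannan, and A.~Moitra. Computing a nonnegative matrix factorization -- provably. In \emph{STOC}, 2012.

\bibitem[arXiv:2612.13092(2026)]{Pyt26}
Parameter recovery of parallel-residual transformers under finite precision: Attack on Pythia-14M. arXiv:2612.13092, 2026.

\bibitem[Auddy and Yuan(2025)]{Aud25}
A.~Auddy and M.~Yuan. Large-dimensional independent component analysis: Statistical optimality and computational tractability. \emph{Annals of Statistics}, 53, 2025.

\bibitem[Bennett et~al.(2023)]{Ben23}
H.~Bennett, A.~Ganju, P.~Peetathawatchai, and N.~Stephens-Davidowitz. Just how hard are rotations of $\mathbb{Z}^n$? Algorithms and cryptography with the simplest lattice. In \emph{EUROCRYPT}, 2023.

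\bibitem[Cand\`es and Tao(2005)]{Can05}
E.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Transactions on Information Theory}, 51, 2005.

\bibitem[Carlini et~al.(2024)]{Car24}
N.~Carlini, D.~Paleka, K.~Dvijotham, T.~Steinke, et~al. Stealing part of a production language model. In \emph{ICML}, 2024. arXiv:2403.06634.

\bibitem[Che et~al.(2026)]{Che26}
X.~Che, X.~Niu, H.~Zhang, and D.~Xu. Recovering LoRA adapter weights from log-probabilities. arXiv:2612.00549, 2026.

\bibitem[Coron and Gini(2020)]{Cor20}
J.-S.~Coron and A.~Gini. A polynomial-time algorithm for solving the hidden subset sum problem. In \emph{CRYPTO}, 2020.

\bibitem[Diakonikolas and Kane(2022)]{Dia22}
I.~Diakonikolas and D.~Kane. Non-Gaussian component analysis via lattice basis reduction. In \emph{COLT}, 2022.

\bibitem[Dress and Wenzel(1990)]{Dre90}
A.~Dress and W.~Wenzel. Valuated matroids: A new look at the greedy algorithm. \emph{Applied Mathematics Letters}, 3, 1990.

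\bibitem[Ducas and van Woerden(2022)]{Duc22}
L.~Ducas and W.~van Woerden. On the lattice isomorphism problem, quadratic forms, remarkable lattices, and cryptography. In \emph{EUROCRYPT}, 2022.

\bibitem[Finlayson et~al.(2024)]{Fin24}
M.~Finlayson, X.~Ren, and S.~Swayamdipta. Logits of API-protected LLMs leak proprietary information. In \emph{COLM}, 2024.

\bibitem[Gentry et~al.(2008)]{Gen08}
C.~Gentry, C.~Peikert, and V.~Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. In \emph{STOC}, 2008.

\bibitem[Khilar(2026)]{Khi26}
S.~C.~Khilar. The geometry of last-layer model stealing. arXiv:2606.06854, 2026.

\bibitem[Kueng and Tropp(2019)]{Kue19}
R.~Kueng and J.~Tropp. Binary component decomposition part II: The asymmetric case. arXiv preprint, 2019.

\bibitem[Ledoux and Talagrand(1991)]{Led91}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

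\bibitem[McDiarmid(1989)]{McD89}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.

\bibitem[Mironov(2012)]{Mir12}
I.~Mironov. On significance of the least significant bits for differential privacy. In \emph{CCS}, 2012.

\bibitem[Mu(2026)]{Mu26}
T.~Mu. Sparsity induced identifiability in matrix tri-factorisation. arXiv:2607.27507, 2026.

\bibitem[Nguyen and Regev(2006)]{Ngu06}
P.~Nguyen and O.~Regev. Learning a parallelepiped: Cryptanalysis of GGH and NTRU signatures. In \emph{EUROCRYPT}, 2006.

\bibitem[Nguyen and Stern(1999)]{Ngu99}
P.~Nguyen and J.~Stern. The hardness of the hidden subset sum problem and its cryptographic implications. In \emph{CRYPTO}, 1999.

\bibitem[Spielman et~al.(2012)]{Spi12}
D.~Spielman, H.~Wang, and J.~Wright. Exact recovery of sparsely-used dictionaries. In \emph{COLT}, 2012.

\bibitem[Wang et~al.(1982)]{Wan82}
P.~Wang, M.~Guy, and J.~Davenport. $p$-adic reconstruction of rational numbers. \emph{ACM SIGSAM Bulletin}, 16, 1982.

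\bibitem[Zadik et~al.(2022)]{Zad22}
I.~Zadik, M.~J.~Song, A.~Wein, and J.~Bruna. Lattice-based methods surpass sum-of-squares in clustering. In \emph{COLT}, 2022.

\end{thebibliography}
\end{document}
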